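# Sharp moduli of continuity for efficient points of one-parameter convex vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study convex vector optimization problems whose compact outcome sets depend in a Lipschitz way on one real parameter. The outcome space is a Banach space ordered by a cone with a bounded base. Without any weak sharpness assumption, we show that every strict efficient point lies on a branch of efficient points with modulus of continuity $C\omega$, provided $\int_0^1 dh/\omega(h)<\infty$. In Hilbert spaces the weaker condition $\int_0^1 h\,dh/\omega(h)^2<\infty$ suffices. The first condition is necessary for $\ell^1$ and $L^1$ with their natural orders. The second is necessary for every infinite-dimensional Banach space ordered by a cone with nonempty interior. In particular, Lipschitz branches need not exist in these spaces.

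**Keywords:** vector optimization, strict efficiency, stability, selections, modulus of continuity.

## 1. Introduction

Let $X$ be a normed space, $Y$ a real Banach space and $\mathcal K\ne\{0\}$ a closed convex pointed cone in $Y$. For $u\in[0,1]$ consider the problem

$$(VOP)_u\qquad \mathcal K-\min f(x)\quad\text{subject to }x\in A(u),$$

with $f:X\to Y$ and $\emptyset\ne A(u)\subset X$. Its set of efficient points is
$$E(u)=\{\alpha:(f(A(u))-\alpha)\cap(-\mathcal K)=\{0\}\}.$$
An *efficient branch* is a mapping $\alpha:[0,1]\to Y$ with $\alpha(u)\in E(u)$ for all $u$. We use two assumptions:

- **(A1)** $f$ is Lipschitz with constant $L_f>0$, and $A(u)\subset A(u')+L_c|u-u'|\bar B_X$ for all $u,u'$, where $L_c>0$ and $\bar B_X$ is the closed unit ball.
- **(A2)** For every $u$, the set $f(A(u))$ is compact and $f(A(u))+\mathcal K$ is convex.

For $Y=\mathbb R$ the only efficient branch is the optimal value function, and (A1) makes it Lipschitz. We ask what remains of this basic fact for vector problems.

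The known Lipschitz results need more. Bednarczuk (2007) obtains Lipschitz continuity of efficient points and solutions from the domination property and $S_\alpha$-weak sharpness with one constant for all efficient points $\alpha$. This hypothesis bounds all trade-offs uniformly, and it already fails for a disc in $\mathbb R^2$ with the usual order. Uniform Henig efficiency plays a similar role in the sensitivity analysis of Bao and Cao (2026). Cánovas et al. (2019) treat linear problems.

Without such hypotheses, Miglierina and Molho (2005) prove convergence of minimal sets of convex problems, and Georgiev (2001) gives continuous choices in Ekeland's principle. Han (2026) shows that weak minimal sets are Lipschitz in a distance which compares sets after the cone has been added to them; this does not control the displacement of individual points. Lipschitz selection theorems (Aubin and Frankowska, 1990, Chapter 9) do not apply, because $E(\cdot)$ may be discontinuous.

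We determine exactly which moduli of continuity can be guaranteed for efficient branches in two settings:

- In an infinite-dimensional Hilbert space, ordered by a cone with nonempty interior and a bounded base, the modulus $h\log^a(1/h)$ can be guaranteed if and only if $a>1/2$.
- In $\ell^1$ and $L^1[0,1]$ with the natural order, it can be guaranteed if and only if $a>1$.

The condition $a>1$ is sufficient in every Banach space whose cone has a bounded base.

Section 2 constructs paths of almost minimal points of convex functions. Section 3 turns them into efficient branches. Section 4 proves that the conditions obtained are sharp.

## 2. Paths of almost minimal points

A *modulus* is a continuous, concave, increasing function $\omega$ on $[0,1]$ with $\omega(0)=0$. For $q\in\{1,2\}$ put

$$I_q(\omega)=\int_0^1\Big(\frac h{\omega(h)}\Big)^q\frac{dh}h .$$

Since $h/\omega(h)$ is nondecreasing, for any fixed $R>1$ we have

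$$I_q(\omega)<\infty\iff\sum_{k\ge0}\big(R^k\omega(R^{-k})\big)^{-q}<\infty. \tag{1}$$

Throughout this section $Q\subset Y$ is nonempty, compact and convex. The functions $g_u:Q\to\mathbb R$, $u\in[0,1]$, are continuous and convex, and

$$|g_u(z)-g_{u'}(z)|\le|u-u'|\quad\text{for }z\in Q. \tag{2}$$

We fix a minimizer $p_0$ of $g_0$. A point $p\in Q$ is *$\theta$-minimal* for $g_u$ if it satisfies the inequality of Ekeland (1974):
$$g_u(z)\ge g_u(p)-\theta\|z-p\|\quad\text{for }z\in Q.$$
A sequence $w=(w_j)_{j\ge0}$ is *regular* if $0<w_j\le w_{j+1}\le1.1\,w_j$ for all $j$.

**DEFINITION 1** *Points $p_0,\dots,p_n\in Q$, with velocities $v_i=n(p_i-p_{i-1})$, form a* $(\theta,w)$-path *if each $p_i$ is $\theta$-minimal for $g_{i/n}$ and*
$$\#\{i:\|v_i\|>w_j\}\le2^{-j}n\quad\text{for all }j\ge0. \tag{3}$$

The first construction is an implicit scheme of the kind used for gradient flows and rate-independent systems (Ambrosio, Gigli and Savaré, 2005; Mielke and Roubíček, 2015). Its analysis iterates an estimate on level sets, in the manner of John and Nirenberg (1961).

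**PROPOSITION 1** *If $w$ is regular and $\theta=8\sum_jw_j^{-1}<\infty$, then a $(\theta,w)$-path exists for every $n$.*

*Proof.* Let $\chi$ be continuous and nondecreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Define a convex $C^1$ function $\psi$ by
$$\psi(0)=0,\qquad\psi'(V)=\sum_k\frac8{w_k}\chi(V/w_k).$$
Let $p_i$ minimize $g_{i/n}(z)+\frac1n\psi(n\|z-p_{i-1}\|)$ over $Q$. Put $\vartheta_i=\psi'(\|v_i\|)\le\theta$, $\vartheta_0=0$ and $G_i=g_{i/n}(p_i)$.

Compare $p_i$ with $p_i+\varepsilon(z-p_i)$ and let $\varepsilon\to0^+$. By convexity, $p_i$ is $\vartheta_i$-minimal for $g_{i/n}$. For $z=p_{i-1}$ the same comparison gives $g_{i/n}(p_{i-1})\ge G_i+\vartheta_i\|v_i\|/n$. Together with (2), these facts yield, for $s<t$,
$$n(G_{i-1}-G_i)\ge\vartheta_i\|v_i\|-1,\qquad n(G_s-G_t)\le\vartheta_s\sum_{s<i\le t}\|v_i\|+(t-s).$$
Consequently
$$\sum_{s<i\le t}(\vartheta_i-\vartheta_s)\|v_i\|\le2(t-s). \tag{4}$$

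Put $\theta_j=\sum_{k<j}8/w_k$ and $M_j=\#\{i:\vartheta_i>\theta_j\}$. By the choice of $\psi$,
$$\|v_i\|>w_j\ \Longrightarrow\ \vartheta_i>\theta_j\ \Longrightarrow\ \|v_i\|>w_j/2 .$$
Apply (4) to each maximal interval $(s,t]$ of indices on which $\vartheta_i>\theta_j$. Then $\vartheta_s\le\theta_j$, so all terms are nonnegative. A term with $\vartheta_i>\theta_{j+1}$ is at least $(8/w_j)(w_{j+1}/2)\ge4$. Summing over the intervals gives $4M_{j+1}\le2M_j$. Hence $M_j\le2^{-j}n$, which implies (3). ∎

In a Hilbert space the errors can be made to add in squares. Whenever a faster disturbance appears, we interrupt the current motion and absorb the current slope into a linear term. Convexity then forces the successive linear corrections to behave like orthogonal vectors. The individual steps are proximal steps (Rockafellar, 1976).

**PROPOSITION 2** *Let $Y$ be a Hilbert space. If $w$ is regular and $\theta=10^8(\sum_jw_j^{-2})^{1/2}<\infty$, then a $(\theta,w)$-path exists for every $n$.*

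*Proof.* Put
$$H=10^6,\qquad\rho=10/H,\qquad\lambda_j=5H/w_j,\qquad\kappa_j=H/\lambda_j^2 .$$
Thus $\kappa_j\lambda_j=w_j/5$ and $\lambda_j/1.1\le\lambda_{j+1}\le\lambda_j$.

*Step 1. The construction.* A *step with data* $(\kappa,b)$, where $\kappa>0$ and $b\in Y$, advances the time from $i-1$ to $i$. It takes for $p_i$ the minimizer over $Q$ of
$$g_{i/n}(z)-\langle b,z\rangle+\frac n{2\kappa}\|z-p_{i-1}\|^2$$
and sets $x_i=b-v_i/\kappa$. Put $x_0=0$.

Each $x_i$ is a subgradient of $g_{i/n}$ at $p_i$ relative to $Q$. With $G_i=g_{i/n}(p_i)$, condition (2) gives
$$G_k\ge G_i+\langle x_i,p_k-p_i\rangle-|k-i|/n .$$
Let $s<t$. Adding these inequalities for the pairs $(i,k)=(s,t),(t,s)$, we get
$$\Big\langle x_t-x_s,-\sum_{s<i\le t}v_i\Big\rangle\le2(t-s). \tag{5}$$
Adding them for $(s,t)$ and all $(i,i-1)$ with $s<i\le t$, we get
$$\sum_{s<i\le t}\langle x_i-x_s,-v_i\rangle\le2(t-s). \tag{6}$$

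The steps are organized into nested *runs*. A run has a level $j$, a starting time $s$ and a reference vector $b$. We associate with it
$$a=x_s,\qquad r=\|a-b\|,\qquad\beta(t)=b-\frac1{\kappa_j(t-s)}\sum_{s<i\le t}v_i\quad(t>s).$$
The run begins with a step with data $(\kappa_j,b)$. Afterwards it repeatedly applies the first applicable rule below, where $t$ is the current time.

1. If $t=n$ or $\|x_t-b\|<r$, the run ends.
2. If $\|x_t-\beta(t)\|\ge\lambda_{j+1}$, it starts a *child* run of level $j+1$ with reference vector $\beta(t)$, and resumes when the child ends.
3. Otherwise it makes another step with data $(\kappa_j,b)$.

The path is produced by the run of level $0$ with $s=0$ and $b=0$. For this run $r=0$, so it ends only at time $n$. Every run begins with a step, so there are finitely many runs.

*Step 2. Estimates for one run.* Fix a run of level $j$ and write $\lambda,\kappa$ for $\lambda_j,\kappa_j$. Primes denote the quantities belonging to a child.

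The run consists of consecutive *blocks*, each being one of its own steps or a whole child run. Call the end $t$ of a block *good* if $\|x_i-b\|\ge r$ for all own steps $i\le t$. By rule 1, every block end is good, except possibly the last one when the last block is an own step. Let $N(t)$ be the total duration of the children in $(s,t]$, and put
$$W(t)=\sum_{s<i\le t}\langle x_i-a,-v_i\rangle .$$

We claim that if $r\le3\lambda$, then:

- (a) $\|x_i-b\|\le5\lambda$ for every own step $i$;
- (b) $\lambda'\le r'\le3\lambda'$ for every child;
- (c) at every good block end $t$, we have $W(t)\ge0$, $N(t)\le\rho(t-s)$ and $\|\beta(t)-a\|\le\lambda/100$.

We argue by downward induction on the level and, within a run, by induction on the blocks.

*An own step $t$.* Either $t-1=s$, or rule 3 was applied at time $t-1$. By (c), $D:=\|x_{t-1}-a\|\le1.01\lambda$. Put $R=\|x_t-b\|$. Inequality (5) for the times $t-1,t$ reads
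$$\langle x_t-x_{t-1},x_t-b\rangle\le2/\kappa=2\lambda^2/H .$$
Hence $R^2\le(r+D)R+2\lambda^2/H$, which gives (a). It also follows that
$$\|x_t-a\|^2=2\langle x_t-a,x_t-b\rangle+r^2-R^2\le2DR+r^2-R^2+4\lambda^2/H .$$
Suppose $R\ge r$. Considering separately $R\le3\lambda$ and $R>3\lambda$, we find $2DR+r^2-R^2\le6.06\lambda^2$. Thus
$$\|x_t-a\|\le2.47\lambda\quad\text{if }t\text{ is good}. \tag{7}$$

*A child already known to satisfy* (b). Let it occupy $(s',e]$ and put $\ell=e-s'$. Let $t'=e-1$ if its last block is one of its own steps, and $t'=e$ otherwise. Then $t'=s'$ or $t'$ is a good block end of the child. In the latter case, (c) for the child gives
$$-\sum_{s'<i\le t'}v_i=\kappa'(t'-s')(\beta'(t')-b'),\qquad\|\beta'(t')-a'\|\le\lambda'/100 . \tag{8}$$
Using (a) for the possible remaining step, we get $\|\sum_{s'<i\le e}v_i\|\le5\kappa'\lambda'\ell\le5.5\kappa\lambda\ell$. Therefore
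$$\Big\|\frac1\ell\sum_{s'<i\le e}(b-v_i/\kappa)-a\Big\|\le8.5\lambda . \tag{9}$$

We also need the contribution of this child to $W$. Since $b'=\beta(s')$, we have $\|b'-a\|\le0.011\lambda'$. If $t'>s'$, then $a'-a$ and $\beta'(t')-b'$ both lie within $0.011\lambda'$ of the vector $a'-b'$, whose norm is at least $\lambda'$. Their inner product is therefore at least $0.97\lambda'^2$. By (8) and $W'(t')\ge0$,
$$\sum_{s'<i\le t'}\langle x_i-a,-v_i\rangle=W'(t')+\kappa'(t'-s')\langle a'-a,\beta'(t')-b'\rangle\ge0.97H(t'-s').$$
If $t'=e-1$, the remaining term is
$$\kappa'\langle x_e-a,x_e-b'\rangle\ge\frac{\kappa'}2\big(\|x_e-a\|^2-\|a-b'\|^2\big)\ge\frac\kappa2\|x_e-a\|^2-10^{-4}H .$$
Put $\nu(i)=1$ if $\|x_i-a\|\ge0.8\lambda$, and $\nu(i)=0$ otherwise. In both cases,
$$\sum_{s'<i\le e}\langle x_i-a,-v_i\rangle\ge\frac H4\big(\ell-1+\nu(e)\big)-10^{-4}H . \tag{10}$$

*Proof of* (b) *for a new child.* Rule 2 gives $r'\ge\lambda'$. Let $t_0<\dots<t_m$ be the starting times of the children since the last own step. Here $t_0$ is the time of that step and $t_m$ starts the new child. Put $r_k=\|x_{t_k}-\beta(t_k)\|$. By (7) and (c), $r_0\le2.48\lambda$.

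For $k\ge1$, the child ending at $t_k<n$ ended because $\|x_{t_k}-\beta(t_{k-1})\|<r_{k-1}$. The vector $\beta(t)$ is the average of $b-v_i/\kappa$ over $(s,t]$. Hence (9) and (c) give
$$r_k\le r_{k-1}+\|\beta(t_k)-\beta(t_{k-1})\|\le r_{k-1}+9\lambda\frac{t_k-t_{k-1}}{t_0-s}.$$
Moreover, $t_m-t_0\le N(t_m)\le\rho(t_m-s)$. Thus
$$r'=r_m\le2.48\lambda+\frac{9\rho}{1-\rho}\lambda\le2.5\lambda\le3\lambda'.$$

*Proof of* (c) *at a good block end $t$.* Each own step $i\le t$ contributes to $W(t)$ the amount
$$\kappa\langle x_i-a,x_i-b\rangle=\frac\kappa2\big(\|x_i-a\|^2+\|x_i-b\|^2-r^2\big)\ge\frac\kappa2\|x_i-a\|^2\ge\frac H4\nu(i). \tag{11}$$
Distinct children start at distinct block ends. At each such block end $\nu=1$, because $\lambda'-\lambda/100\ge0.8\lambda$. So the sum of $\nu$ over the block ends in $(s,t]$ is at least the number of children. That number is at most $N(t)$. Summing (10) and (11) and using (6), we obtain
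$$2(t-s)\ge W(t)\ge\Big(\frac14-10^{-4}\Big)HN(t)\ge\frac H5N(t).$$
This proves the first two assertions of (c).

Each child contributes at least $-10^{-4}H$ to $W(t)$. Hence (11) also gives
$$\frac\kappa2\sum_{\text{own }i\le t}\|x_i-a\|^2\le2(t-s)+10^{-4}HN(t)\le3(t-s).$$
On own steps $b-v_i/\kappa=x_i$. By the Cauchy–Schwarz inequality and (9),
$$\|\beta(t)-a\|\le\sqrt{6/\kappa}+8.5\rho\lambda\le\lambda/100 .$$
The claim is proved. The initial run has $r=0$, so by (b) the claim applies to every run.

*Step 3. The velocities.* By (c), the children of a run occupy at most a fraction $\rho$ of its duration. Hence at most $\rho^{j+1}n$ steps are made by runs of level greater than $j$. By (a), all other steps satisfy $\|v_i\|\le w_j$. This proves (3).

*Step 4. The subgradients.* Put $\Lambda=(\sum_j\lambda_j^2)^{1/2}$. Let $t$ be an own step of a run of level $d$. Denote by $s_j,a_j,b_j$, $0\le j\le d$, the data of this run and of its ancestors. By (a), $\|x_t\|\le\|b_d\|+5\Lambda$. Since $b_0=0$, it remains to estimate $b_d$ for $d\ge1$.

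For $j<d$ put
$$\ell_j=s_{j+1}-s_j,\qquad\sigma_j=\kappa_j\ell_j,\qquad\Delta_j=b_{j+1}-b_j .$$
By rule 2 and Step 2,
$$-\sum_{s_j<i\le s_{j+1}}v_i=\sigma_j\Delta_j,\qquad\|\Delta_j\|\le4\lambda_j .$$
Apply (c) to the run of level $j$ at the end of its child starting at $s_{j+1}$. It shows that this child lasts at most $2\rho\ell_j$. Hence $s_d-s_j\le2\ell_j$, and $\sigma_{j+1}\le\sigma_j/4$ whenever $j+1<d$.

Inequality (5) for the times $s_j,s_d$ now gives
$$\Big\langle a_d-a_j,\sum_{j\le k<d}\sigma_k\Delta_k\Big\rangle\le4\ell_j .$$
Multiply it by $\mu_j=\sigma_j^{-1}-\sigma_{j-1}^{-1}>0$, where $\mu_0=\sigma_0^{-1}$, and sum over $j<d$. We get
$$\sum_{k<d}\langle\Delta_k,a_d-\tilde a_k\rangle\le\sum_j\frac4{\kappa_j}\le\Lambda^2,\qquad\tilde a_k=\sum_{j\le k}\sigma_k\mu_ja_j . \tag{12}$$
The weights $\sigma_k\mu_j$, $j\le k$, add up to $1$ and are at most $4^{j-k}$. Also $\|a_j-b_k\|\le4(k-j+1)\lambda_j$ and $\lambda_j\le1.1^{k-j}\lambda_k$. Therefore
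$$\|\tilde a_k-b_k\|\le4\lambda_k\sum_{m\ge0}(m+1)(1.1/4)^m\le8\lambda_k .$$
So (12) yields $\sum_{k<d}\langle\Delta_k,a_d-b_k\rangle\le33\Lambda^2$. On the other hand,
$$\sum_{k<d}\langle\Delta_k,a_d-b_k\rangle=\frac12\|b_d\|^2+\frac12\sum_{k<d}\|\Delta_k\|^2+\langle b_d,a_d-b_d\rangle\ge\frac12\|b_d\|^2-3\Lambda\|b_d\| .$$
It follows that $\|b_d\|\le12\Lambda$, so $\|x_t\|\le17\Lambda\le\theta$. Since $x_t$ is a subgradient at $p_t$, the point $p_t$ is $\theta$-minimal. ∎

**PROPOSITION 3** *Let $\omega$ be a modulus. Assume that $I_1(\omega)<\infty$, or that $Y$ is a Hilbert space and $I_2(\omega)<\infty$. For every $\theta>0$ there is a curve $p:[0,1]\to Q$ with $p(0)=p_0$ such that*

(i) *$p(u)$ is $\theta$-minimal for $g_u$ for every $u$;*

(ii) *the length of $p$ on any interval of length $h$ is at most $C\omega(h)$, where $C$ depends only on $\omega$ and $\theta$.*

*Proof.* Let $q=1$ in the first case and $q=2$ in the second. Put
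$$W_k=2^k\omega(2^{-k}),\qquad w_j=c\min_{k\le j}1.1^{j-k}W_k .$$
Since $(W_k)$ is nondecreasing, $w$ is regular. Moreover $w_j\le cW_j$ and $\sum w_j^{-q}\le11c^{-q}\sum W_k^{-q}$. By (1) and Proposition 1 or 2, for $c$ large enough a $(\theta,w)$-path exists for every $n$.

Interpolate these paths linearly. On an interval of length at most $2^{-k}$, condition (3) bounds the length of each interpolant by
$$2^{-k}w_k+\sum_{j\ge k}2^{-j}w_{j+1}\le4\cdot2^{-k}w_k\le4c\,\omega(2^{-k}).$$
Thus the interpolants satisfy (ii) with $C=8c$. By the Arzelà–Ascoli theorem a subsequence converges uniformly. The limit satisfies (ii) by lower semicontinuity of length. It satisfies (i) because $(u,z)\mapsto g_u(z)$ is continuous. ∎

## 3. Efficient branches of parametric problems

The cone $\mathcal K$ has a *bounded base* if and only if some $\varphi\in Y^*$ satisfies
$$\varphi(k)\ge\|k\|\quad\text{for all }k\in\mathcal K. \tag{13}$$
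This holds for every closed convex pointed cone in finite dimensions, and for the natural cones of $\ell^1$ and $L^1[0,1]$.

As in Bednarczuk (2007), a point $\alpha\in f(A(u))$ is *strict efficient* with constant $\gamma>0$ if
$$d(y-\alpha,-\mathcal K)\ge\gamma\|y-\alpha\|\quad\text{for all }y\in f(A(u)).$$
Such a point belongs to $E(u)$. The following scalarization is standard; compare Borwein and Zhuang (1993). We include a proof.

**PROPOSITION 4** *Let $\mathcal K$ have a bounded base, let (A2) hold, and let $D(u)$ be the closed convex hull of $f(A(u))$.*

(i) *Every strict efficient point of $(VOP)_u$ minimizes over $D(u)$ some $\varphi$ satisfying (13).*

(ii) *Let $\varphi$ satisfy (13) and let $\alpha\in D(u)$. If $\varphi(y)\ge\varphi(\alpha)-\frac12\|y-\alpha\|$ for all $y\in D(u)$, then $\alpha$ is strict efficient with constant $1/(2\|\varphi\|+2)$.*

*Proof.* The set $f(A(u))+\mathcal K$ is closed and convex, so it contains $D(u)$.

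(i) Let $\alpha$ be strict efficient with constant $\gamma$. Take $\varphi_0$ satisfying (13) and put $\Theta=\{k\in\mathcal K:\varphi_0(k)=1\}$. Let $P$ be the convex cone generated by $f(A(u))+\mathcal K-\alpha$.

Suppose that $\|t(y-\alpha+k)+k_0\|<\varepsilon$, where $t\ge0$, $y\in f(A(u))$, $k\in\mathcal K$ and $k_0\in\Theta$. Then $t\gamma\|y-\alpha\|\le\varepsilon$, and so
$$1\le\varphi_0(tk+k_0)\le\|\varphi_0\|\,\varepsilon(1+1/\gamma).$$
For small $\varepsilon$ this is impossible, so $P$ misses the open $\varepsilon$-neighbourhood of $-\Theta$. Separation gives $\varphi$ of norm $1/\varepsilon$ with $\varphi\ge0$ on $P$ and $\varphi\ge1$ on $\Theta$. Since $\Theta$ lies in the closed unit ball, (13) holds.

(ii) For $y\in D(u)$ and $k\in\mathcal K$ put $\delta=\|y-\alpha+k\|$. Then
$$-\tfrac12\|y-\alpha\|\le\varphi(y-\alpha)\le\|\varphi\|\delta-\|k\|\le(\|\varphi\|+1)\delta-\|y-\alpha\| .$$
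This is the required inequality. Finally, write $\alpha=y+k$ with $y\in f(A(u))$ and $k\in\mathcal K$. Then $\delta=0$, so $\alpha=y\in f(A(u))$. ∎

In particular, strict efficient points exist: minimize any $\varphi$ satisfying (13) over the compact set $D(u)$.

**THEOREM 1** *Let $\mathcal K$ have a bounded base and let (A1), (A2) hold. Let $\omega$ be a modulus such that either*

(i) *$\displaystyle\int_0^1\frac{dh}{\omega(h)}<\infty$, or*

(ii) *$Y$ is a Hilbert space and $\displaystyle\int_0^1\frac{h\,dh}{\omega(h)^2}<\infty$.*

*Then for every $u_0\in[0,1]$ and every strict efficient point $\alpha_0$ of $(VOP)_{u_0}$ there are an efficient branch $\alpha$ with $\alpha(u_0)=\alpha_0$ and a constant $C$ such that*
$$\|\alpha(u)-\alpha(u')\|\le C\omega(|u-u'|)\quad\text{for }u,u'\in[0,1]. \tag{14}$$
*The same bound holds for the length of $\alpha$ between $u$ and $u'$. All the points $\alpha(u)$ are strict efficient with a common constant.*

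*Proof.* Choose $\varphi$ for $\alpha_0$ by Proposition 4(i). The mapping $D(\cdot)$ has compact values and is Lipschitz in the Hausdorff distance, with constant $L=L_fL_c$. Hence the closed convex hull $Q$ of $\bigcup_uD(u)$ is compact.

With $M=\|\varphi\|+1$ define
$$g_u(z)=\frac{\varphi(z)+M\,d(z,D(u))}{ML},\qquad z\in Q.$$
These functions are continuous and convex, they satisfy (2), and $\alpha_0$ minimizes $g_{u_0}$. Extend the family constantly in $u$ outside $[0,1]$. Apply Proposition 3 with $\theta=1/(2ML)$, forwards and backwards from $u_0$. We obtain a curve $\alpha$ through $\alpha_0$ with the required length bound, such that $\alpha(u)$ is $\theta$-minimal for $g_u$.

Let $\delta=d(\alpha(u),D(u))$. Testing $\theta$-minimality at a nearest point of $D(u)$ gives $(M-\frac12)\delta\le\|\varphi\|\delta$, so $\delta=0$. Testing it at the other points of $D(u)$ gives the hypothesis of Proposition 4(ii), which completes the proof. ∎

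The constant $C$ depends only on $\omega$, $L_fL_c$ and $\|\varphi\|$. In particular it does not depend on the number of criteria.

Convexity cannot be omitted. In $\mathbb R^2$ with the usual order, take $f=\mathrm{id}$ and $A(u)=\{0,b(u)\}$, where $b(u)$ moves along a half-circle centred at $0$ from $(1,1)$ to $(-1,-1)$. Every efficient branch is then discontinuous.

Put $S_\eta(u)=\{x\in A(u):f(x)=\eta\}$. To pass from efficient points to solutions we need only the part of $S_\eta(u)$-weak sharpness that does not involve the cone.

**COROLLARY 1** *In the setting of Theorem 1, let the sets $A(u)$ be compact. Assume that for some $\tau>0$*
$$\|f(x)-\eta\|\ge\tau\,d(x,S_\eta(u))\quad\text{for all }u\in[0,1],\ \eta\in E(u),\ x\in A(u).$$
*Then through every $x_0\in S_{\alpha_0}(u_0)$ there passes a curve of solutions $x(u)\in S_{\alpha(u)}(u)$ satisfying $\|x(u)-x(u')\|\le C'\omega(|u-u'|)$ for some $C'$.*

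*Proof.* Given $x\in S_{\alpha(u)}(u)$, take $z\in A(u')$ with $\|z-x\|\le L_c|u-u'|$ and apply the hypothesis to $z$. This gives $x'\in S_{\alpha(u')}(u')$ with
$$\|x'-x\|\le L_c(1+L_f/\tau)|u-u'|+\|\alpha(u)-\alpha(u')\|/\tau .$$
Starting from $x_0$, proceed in this way along the grid $(u_0+2^{-n}\mathbb Z)\cap[0,1]$. The length bound in Theorem 1 gives the required estimate on the grid, uniformly in $n$. All these points lie in the compact set $\bigcup_uA(u)$. A diagonal subsequence and extension by continuity give the curve. ∎

## 4. Sharpness of the integral conditions

**DEFINITION 2** *The pair $(Y,\mathcal K)$ has* property $(R_q)$ *if there is $c\in(0,1]$ such that for every $N$ one can find a unit vector $e\in\mathcal K$, a finite-dimensional subspace $Z\subset Y$ and functionals $\xi_1,\dots,\xi_N\in Z^*$ of norm at most $1$ satisfying:*

(i) *$\|z\|\le2\|z+\eta e\|$ for all $z\in Z$ and $\eta\in\mathbb R$;*

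(ii) *for every $a\in\mathbb R^N$ there is $d\in Z$ with $\|d\|\le1$, $e+cd\in\mathcal K$ and $\sum_ka_k\xi_k(d)\ge c\|a\|_q$.*

Recall that $Y$ *contains $\ell^1_n$ uniformly* if for every $n$ it has a subspace isomorphic to $\ell^1_n$, with distortion bounded independently of $n$. The spaces $c_0$, $\ell^\infty$ and $C[0,1]$ are examples.

**PROPOSITION 5**

(i) *If $\dim Y=\infty$ and $\operatorname{int}\mathcal K\ne\emptyset$, then $(R_2)$ holds.*

(ii) *If $Y$ contains $\ell^1_n$ uniformly and $\operatorname{int}\mathcal K\ne\emptyset$, then $(R_1)$ holds.*

(iii) *The spaces $\ell^1$ and $L^1[0,1]$ with their natural cones have $(R_1)$.*

*Proof.* For (i) and (ii), fix a unit vector $e\in\operatorname{int}\mathcal K$ and a norm-one functional $e^*$ with $e^*(e)=1$. Definition 2(i) holds for every $Z\subset\ker e^*$. For small $c$ we have $e+cd\in\mathcal K$ whenever $\|d\|\le1$.

(i) By the theorem of Dvoretzky (1961), applied to the infinite-dimensional space $\ker e^*$, there is a linear map $T:\mathbb R^N\to\ker e^*$ with $\|b\|_2\le\|Tb\|\le2\|b\|_2$. Let $Z$ be its range. Take $\xi_k(Tb)=b_k$ and, for $a\ne0$, $d=Ta/(2\|a\|_2)$.

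(ii) The hyperplane $\ker e^*$ also contains $\ell^1_n$ uniformly. Indeed, in a copy of $\ell^1_{2n}$ it meets each of $n$ disjoint coordinate planes nontrivially. So there is $T:\ell^1(\{\pm1\}^N)\to\ker e^*$ with $\|b\|_1\le\|Tb\|\le C_0\|b\|_1$, where $C_0$ does not depend on $N$. Let $Z$ be its range and put $\xi_k(Tb)=\sum_\sigma\sigma_kb_\sigma$. Take $d=T\mathbf 1_{\{\sigma\}}/C_0$, where $\sigma$ is a sign vector of $a$.

(iii) Both spaces contain an isometric, order-preserving copy of $L^1$ of the uniform probability on $\{\pm1\}^N$. In this copy let $e=1$ and let $Z$ consist of the functions with mean zero. Let $\xi_k(z)$ be the mean of $\sigma_kz(\sigma)$. Take $c=1/2$ and $d=(2^N\mathbf 1_{\{\sigma\}}-1)/2$, where $\sigma$ is a sign vector of $a$. ∎

The counterexample below uses a classical property of lacunary series (compare Zygmund, 1945). Such a series is Lipschitz at each point where the partial sums of the differentiated series stay bounded.

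**THEOREM 2** *Let $q\in\{1,2\}$, let $(Y,\mathcal K)$ have property $(R_q)$, and let $\omega$ be a modulus with $I_q(\omega)=\infty$. Take $X=Y$ and $f=\mathrm{id}$. There exist finite-dimensional compact convex sets $A(u)$ satisfying (A1) and (A2) for which no efficient branch satisfies (14), whatever the constant $C$.*

*Proof.* *Step 1. A family adapted to one constant.* Fix an integer $m\ge1$. Put $T_k=64^{-k-k_0}$ for $k\ge1$, with $k_0$ so large that $T_1\le2^{-m}/100$. Put
$$\delta_k=\frac{T_k}{32\,m\,\omega(T_k)} .$$
By (1) we can choose $N$ such that $c\|(\delta_1,\dots,\delta_N)\|_q>1+1/c$. Take $e,Z,\xi_k$ from Definition 2 and put $\mu=\sum_{k\le N}T_k\le2T_1$.

For $\sigma\in\{\pm1\}^N$ and $t\in\mathbb R$ define
$$F_\sigma(t)=\sum_{k\le N}\sigma_kT_k\sin(t/T_k),\qquad\hat F_\sigma(t)=\sup_{s\in\mathbb R}\big(F_\sigma(s)-5|t-s|\big).$$
The function $\hat F_\sigma$ is $5$-Lipschitz, $\hat F_\sigma\ge F_\sigma$ and $|\hat F_\sigma|\le\mu$. Put
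$$G_t(z)=\max_\sigma\Big(\sum_k\sigma_k\delta_k\xi_k(z)-\hat F_\sigma(t)\Big),\qquad z\in Z,$$
$$A_m(t)=\{z+\eta e:\ z\in Z,\ \|z\|+G_t(z)\le\eta\le2\mu\}.$$

The function $G_t$ is convex and $5$-Lipschitz in $t$. Also $G_t\ge-\mu$ and $G_t(0)\le\mu$. So $A_m(t)$ is compact and convex, lies in $5\mu\bar B_Y$, and contains $2\mu e$.

If $y\in A_m(t)$ and $\lambda=5|t-s|/(5|t-s|+\mu)$, convexity gives $(1-\lambda)y+2\lambda\mu e\in A_m(s)$. This point is within $35|t-s|$ of $y$. Thus $A_m(\cdot)$ is $35$-Lipschitz in the Hausdorff distance.

*Step 2. Joining the families.* On $J_m=[2^{-m},2^{1-m}]$ let $\chi_m$ be the continuous function that vanishes at the endpoints, equals $1$ on the middle half, and is affine on the two remaining intervals. Put
$$A(u)=\chi_m(u)A_m(u)\quad\text{for }u\in J_m,\qquad A(0)=\{0\}.$$
Since $4\cdot2^m\cdot5\mu\le1$, condition (A1) holds with $L_c=36$. Condition (A2) is clear.

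Suppose that an efficient branch $\alpha$ satisfies (14), and fix $m\ge C$. On the middle half of $J_m$ write $\alpha(t)=z(t)+\eta(t)e$ with $z(t)\in Z$. By Definition 2(i) and the concavity of $\omega$,
$$\delta_k|\xi_k(z(t))-\xi_k(z(s))|\le2m\delta_k\omega(4T_k)\le T_k/4\quad\text{if }|t-s|\le4T_k. \tag{15}$$

*Step 3. Choice of a parameter value.* Let $t_0$ be the midpoint of $J_m$. We choose signs $\sigma_k$ and points $t_k$ for $k=1,\dots,N$. Write
$$P_k(t)=\sum_{i\le k}\sigma_i\cos(t/T_i),\qquad P_0=0.$$
First choose $\sigma_k$ with $\sigma_k\xi_k(z(t_{k-1}))\ge0$. Then choose $t_k$ with $|t_k-t_{k-1}|\le\pi T_k$ such that
$$\sigma_k\sin(t_k/T_k)=-\tfrac12,\qquad\sigma_k\cos(t_k/T_k)\,P_{k-1}(t_{k-1})\le0 .$$
This is possible because the prescribed sine is compatible with both values $\pm\sqrt3/2$ of the cosine.

For $l\ge k$ we have
$$|t_l-t_k|\le T_k/20,\qquad|t_l-t_{k-1}|\le4T_k .$$
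In particular all these points lie in the middle half of $J_m$. Moreover,
$$|P_k(t_l)-P_k(t_k)|\le\frac{T_k}{20}\sum_{i\le k}T_i^{-1}\le0.06 .$$
If $|P_{k-1}(t_{k-1})|\le1$, the choice of the cosine gives $|P_k(t_k)|\le\sqrt3/2+0.06<1$. Hence the point $t^*=t_N$ satisfies
$$|P_k(t^*)|\le2\quad\text{for }0\le k\le N. \tag{16}$$
Put $z^*=z(t^*)$. By (15), for $1\le k\le N$,
$$\sigma_k\big(\delta_k\xi_k(z^*)-T_k\sin(t^*/T_k)\big)\ge\Big(-\frac14+\frac12-\frac1{20}\Big)T_k>0 . \tag{17}$$

*Step 4. The point $\alpha(t^*)$ is not efficient.* Let $\sigma$ be the sign vector just chosen. For $s\ne t^*$ put $h=|s-t^*|$, and let $l$ be the number of indices $k\le N$ with $T_k>h$. Apply Taylor's formula to the first $l$ terms of $F_\sigma$ and bound the others by their amplitudes. By (16),
$$|F_\sigma(s)-F_\sigma(t^*)|\le2h+\sum_{k\le l}\frac{h^2}{2T_k}+2\sum_{l<k\le N}T_k\le5h .$$
Therefore $\hat F_\sigma(t^*)=F_\sigma(t^*)$.

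Put $\xi=\sum_k\sigma_k\delta_k\xi_k$. Since $\hat F_{\sigma'}\ge F_{\sigma'}$ for every sign vector $\sigma'$,
$$\xi(z)-F_\sigma(t^*)\le G_{t^*}(z)\le\sum_k\big|\delta_k\xi_k(z)-T_k\sin(t^*/T_k)\big| .$$
By (17) the two outer expressions agree near $z^*$. Thus $G_{t^*}$ is affine near $z^*$, with linear part $\xi$.

By Definition 2(ii) and the choice of $N$, there is $d\in Z$ with $\|d\|\le1$, $e+cd\in\mathcal K$ and $\xi(d)>1+1/c$. The vector
$$k^*=d+(\xi(d)-1)e=\frac1c(e+cd)+\Big(\xi(d)-1-\frac1c\Big)e$$
belongs to $\mathcal K$. It is nonzero because $e\notin Z$. For small $\varepsilon>0$,
$$\|z^*-\varepsilon d\|+G_{t^*}(z^*-\varepsilon d)\le\eta(t^*)-\varepsilon(\xi(d)-1).$$
Hence $\alpha(t^*)-\varepsilon k^*\in A(t^*)$, which contradicts the efficiency of $\alpha(t^*)$. ∎

Call a modulus $\omega$ *admissible* for $(Y,\mathcal K)$ if every family $(VOP)_u$ satisfying (A1) and (A2) has an efficient branch satisfying (14) for some $C$. Theorems 1 and 2 and Proposition 5 combine into the following characterization.

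**THEOREM 3** *Let $\mathcal K$ have a bounded base and let $\omega$ be a modulus.*

(i) *Let $Y$ be an infinite-dimensional Hilbert space and $\operatorname{int}\mathcal K\ne\emptyset$. Then $\omega$ is admissible if and only if*
$$\int_0^1\frac{h\,dh}{\omega(h)^2}<\infty .$$

(ii) *Let $Y$ be $\ell^1$ or $L^1[0,1]$ with the natural cone, or let $Y$ contain $\ell^1_n$ uniformly and $\operatorname{int}\mathcal K\ne\emptyset$. Then $\omega$ is admissible if and only if*
$$\int_0^1\frac{dh}{\omega(h)}<\infty .$$

(iii) *If $\dim Y=\infty$ and $\operatorname{int}\mathcal K\ne\emptyset$, the Lipschitz modulus $\omega(h)=h$ is not admissible.*

For the remaining infinite-dimensional spaces, ordered by a cone with nonempty interior and a bounded base, Theorems 1 and 2 place the critical power of the logarithm between $1/2$ and $1$. We have not determined it.
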